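# Stochastic DCA for Large Sums of Nonsmooth DC Functions: Square-Root Complexity and the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when sampling can speed up DCA (Difference of Convex functions Algorithm) on an average of $n$ functions of $d$ variables, each a smooth function minus an arbitrary convex function. DCA needs $O(n/\varepsilon^2)$ component subgradients to reach an $\varepsilon$-critical point, and the known variance-reduced versions require the subtracted components to be smooth. We give a stochastic DCA that needs $\tilde O(n+d^{3/4}\sqrt n/\varepsilon^2)$ subgradients, with no smoothness, Lipschitz or variance bound on these components. When each of them depends on a single linear form, the bound becomes $\tilde O(n+\sqrt{nd}/\varepsilon^2)$. We also prove a lower bound $\tilde\Omega(n+\sqrt{n\min\{n,d\}}/\varepsilon^2)$ for all randomized algorithms, in every dimension above a squared logarithm. It matches the second upper bound. It also shows that, for $d\ge n$, sampling gains at most logarithmic factors over DCA. As an application, we treat group variable selection with nonsmooth losses and the exact $\ell_{2,0}$ penalty.

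## 1. Introduction

This paper concerns the large-sum problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i=g_i-h_i,\tag{1}$$

where each $g_i$ has an $L$-Lipschitz gradient and each $h_i:\mathbb R^d\to\mathbb R$ is convex. Nothing else is assumed about $h_i$. The model includes every loss that is a finite minimum of $L$-smooth functions, such as truncated losses and the losses of $k$-means and mixed regression.

We speak of the *ridge case* when $h_i(x)=\varphi_i(\langle a_i,x\rangle)$ for unit vectors $a_i$, which need not be known. Truncated least squares, truncated binary logistic regression and amplitude phase retrieval are of this kind.

A *query* $(i,x)$ returns $g_i(x)$, $\nabla g_i(x)$, $h_i(x)$ and a subgradient $v_i(x)\in\partial h_i(x)$, chosen by an arbitrary fixed rule. Symbols without the index $i$ denote averages over $i$. A point is *$\varepsilon$-critical* if $\operatorname{dist}(\nabla g(x),\partial h(x))\le\varepsilon$. We assume that $f$ at the starting point exceeds $\inf f$ by at most $\Delta$, and we put

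$$T=L\Delta/\varepsilon^2 .$$

DCA (Pham Dinh & Le Thi, 1997) finds an $\varepsilon$-critical point with $O(n+nT)$ queries.

Le Thi et al. (2017) introduced stochastic DCA, which refreshes only a few subgradients per iteration. They proved almost sure convergence results and observed large gains in running time. Le Thi et al. (2020) extended the method to large sums of nonsmooth DC functions. Neither analysis shows that sampling saves queries.

Savings were later proved for *smooth* $h_i$. The factor $n$ was reduced to $n^{2/3}$ by Le Thi et al. (2022) and to $\sqrt n$ by Nguyen et al. (2025). The latter is the optimal order for smooth finite sums (Fang et al., 2018; Zhou & Gu, 2019; Peng et al., 2026). The momentum method of Chayti & Jaggi (2025) also needs the sampled concave part to be smooth.

For nonsmooth $h_i$, Xu et al. (2019) obtain $\tilde O(n/\varepsilon^2)$. There are also bounds of order $\varepsilon^{-4}$ that require bounded moments of the stochastic subgradients (Xu et al., 2019; Hu et al., 2024), and variance reduction is known for special structures such as trimming (Aravkin & Davis, 2016). To our knowledge, no improvement on $nT$ was known for the class (1). The difficulty is that one component can change its subgradient by an arbitrary amount over an arbitrarily short step.

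**Paper's contribution.** We show that convexity of the $h_i$ can replace their smoothness, at a price that necessarily depends on the dimension. The table lists the coefficient of $T$ for $\log^2(nT)\lesssim d\le n$, omitting logarithms and an additive term $n$.

| Functions $h_i$ | Earlier bound | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| convex ridge | $n$ | $\sqrt{nd}$ | $\sqrt{nd}$ |
| arbitrary convex | $n$ | $\min\{d^{3/4}n^{1/2},\,d^{1/3}n^{2/3}\}$ | $\sqrt{nd}$ |

For $d\ge n$ the coefficient is $\tilde\Theta(n)$ in both cases. Thus the square-root dependence on $n$ survives the loss of smoothness, and $n\approx d$ is the threshold at which sampling starts to help. The ridge case is settled up to logarithms. For arbitrary $h_i$, a gap of $\min\{d^{1/4},(n/d)^{1/6}\}$ remains.

The upper bound rests on one observation. A large change of a subgradient is a concave kink of $f$, and a random move across such a kink decreases $f$. The variance of the estimator can therefore be charged to the decrease of the objective.

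Several tools come from earlier work:

- Normalized steps with a recursive estimator appear in Fang et al. (2018).
- Nested and dyadic estimators appear in Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023).
- Sampling weights obtained from random evaluations are used by Jambulapati et al. (2023) to sparsify sums of norms.
- Our random moves are related to randomized smoothing (Duchi et al., 2012), although we never replace $f$ by a smoothed function.

Section 2 presents the algorithm and its analysis. Section 3 proves the lower bound. Section 4 gives the application to group variable selection, and Section 5 concludes.

## 2. Solution method via stochastic DCA with probing

### 2.1. Outline of DCA and basic inequalities

Throughout, $C$ and $c$ denote positive absolute constants. Write $f_i'=\nabla g_i-v_i$ and

$$D_i(y,x)=h_i(y)-h_i(x)-\langle v_i(x),y-x\rangle\ge0 .$$

Smoothness of $g$ gives

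$$f(y)+D(y,x)\le f(x)+\langle f'(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}$$

For $\rho\ge L$, $f$ is the difference of the convex functions $\frac\rho2\|x\|^2$ and $\frac\rho2\|x\|^2-f(x)$. The corresponding DCA iteration is $x\leftarrow x-f'(x)/\rho$. With $\rho=L$, inequality (2) shows that it reaches $\|f'(x)\|\le\varepsilon$ within $2T$ iterations.

We need three more facts. Since $v=\nabla g-f'$,

$$\langle v(y)-v(x),y-x\rangle\le\|y-x\|\big(L\|y-x\|+\|f'(x)\|+\|f'(y)\|\big).\tag{3}$$

The identity $D_i(z,x)=D_i(z,y)+D_i(y,x)+\langle v_i(y)-v_i(x),z-y\rangle$ gives

$$D_i(z,x)\ge\langle v_i(y)-v_i(x),z-y\rangle_+ .\tag{4}$$

Finally, let $\xi$ be a *sign vector*, that is, uniform on $\{-1,1\}^d$. The variable $\langle\delta,\xi\rangle$ is symmetric, with second moment $\|\delta\|^2$ and fourth moment at most $3\|\delta\|^4$. The Paley–Zygmund inequality gives

$$\mathbb P\big(\langle\delta,\xi\rangle\ge\tfrac12\|\delta\|\big)\ge\tfrac3{32}\ge\tfrac1{11},\qquad \mathbb E\langle\delta,\xi\rangle_+\ge\tfrac1{22}\|\delta\|.\tag{5}$$

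### 2.2. Stochastic DCA with probing for solving the problem (1)

Define

$$\Gamma(n,d)=\begin{cases}\min\{n,\sqrt{nd}\}&\text{in the ridge case},\\ \min\{n,\ d^{1/3}n^{2/3},\ d^{3/4}n^{1/2}\}&\text{in general}.\end{cases}$$

If $n<8d$, DCA already uses $O(n+\Gamma T)$ queries. We therefore assume $n\ge8d$.

Put $\kappa=1$ in the ridge case and $\kappa=\min\{k,\sqrt d\}$ in general. Here the epoch length $k=2^J$ is the largest power of two with $d\kappa k^2\le n$. Then $2\le k\le\sqrt n$. The other parameters are

$$\eta=\frac{\varepsilon}{22L},\qquad r=k\eta,\qquad\sigma_0=\frac r{\sqrt d},\qquad\Sigma=\{2^j\sigma_0:\ 0\le j\le\lceil\log_2\sqrt d\,\rceil\},$$

$$N=\lceil11\ln(2n|\Sigma|)\rceil,\qquad b=\lceil C_1JN|\Sigma|\,d\kappa k\rceil,$$

where $C_1$ is a sufficiently large absolute constant. For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$.

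**Algorithm 1** Stochastic DCA with probing

**Initialization:** Let $x^0$ be the starting point.

**Repeat** the following epoch, with fresh randomness for every draw.

1. For each $\sigma\in\Sigma$, draw $N$ sign vectors $\xi$ and call the points $x^0+4\sigma\xi$ *probes*. Query all components at $x^0$ and at the probes. Set
$$w_i=L+2\sum_{(\sigma,\xi)}\frac{D_i(x^0+4\sigma\xi,x^0)}{\sigma^2},\qquad w=\frac1n\sum_iw_i .$$
2. For $t=0,\dots,k-1$:
   - If $t=0$, set $u^0=f'(x^0)$. Otherwise draw $b2^{j(t)}$ independent indices with probabilities $w_i/(nw)$. Set $u^t$ equal to $u^{t^-}$ plus the sample mean of $\frac w{w_i}\big(f_i'(x^t)-f_i'(x^{t^-})\big)$.
   - Obtain $x^{t+1}$ by adding to $x^t$ one of the following vectors, each chosen with probability $1/3$:
$$-\eta\frac{u^t}{\|u^t\|},\qquad\frac{\eta}{\sqrt d}\,\xi,\qquad\pm\frac{x^t-x^0}{k}.$$
Here $\xi$ is a sign vector, the sign $\pm$ is uniform, and $0/0=0$.
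3. Let $x^+$ minimize $f$ among $x^0$, the probes, $x^{k-1}$ and $x^k$. Draw $\tau$ uniformly from $\{0,\dots,k-1\}$. Set $\hat x=x^\tau$, and then $x^0\leftarrow x^+$.

**Until** $\|f'(\hat x)\|\le\varepsilon$ and $f(\hat x)\le f(x^+)+k\varepsilon^2/L$. Return $\hat x$.

The first move is a DCA step with an estimated linearization and $\rho=\|u^t\|/\eta$. The other two are centered moves that convert kinks into descent. The second stopping condition is used only in Section 4. We write $\Pi=f(x^0)-f(x^+)\ge0$ for the decrease achieved by an epoch that starts at $x^0$.

**Theorem 1.** *If $n\ge8d$, Algorithm 1 has the following properties.*

*a) Conditionally on the past, each epoch satisfies $\mathbb E\Pi\ge Lk\eta^2$ or stops with probability at least $1/5$.*

*b) The algorithm stops almost surely, and its output is $\varepsilon$-critical. The expected number of epochs is at most $5+484T/k$.*

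*c) The expected number of queries is $O\big((n+\Gamma(n,d)\,T)\log^4n\big)$.*

*Proof.* a) After dividing $f$ and $\varepsilon$ by $L$, we may take $L=1$. Fix $x^0$ and assume $\mathbb E\Pi\le k\eta^2$. By induction, every move has length at most $\eta$. Hence $y^t:=x^t-x^0$ satisfies $\|y^t\|\le r$. An epoch has finitely many outcomes, so all expectations below are finite.

**Step 1: the weights.** Let $\mathcal G$ be the event that, for all $i$ and all $x$ with $\|x-x^0\|\le r$, the vector $\delta=v_i(x)-v_i(x^0)$ satisfies

$$\|\delta\|^2\le w_i\big(\sigma_0\|\delta\|+2\langle\delta,x-x^0\rangle\big).\tag{6}$$

We claim that $\mathbb P(\mathcal G)\ge1/2$.

Fix $i$ and $\sigma\in\Sigma$. Let $M_{i,\sigma}$ be the supremum of $\|\delta\|$ over the points $x$ of the ball with $\langle\delta,x-x^0\rangle\le\sigma\|\delta\|$. It is finite, because a finite convex function has bounded subgradients on bounded sets. Fix such an $x$ with $\|\delta\|\ge M_{i,\sigma}/2$. If a probe at scale $\sigma$ has $\langle\delta,\xi\rangle\ge\|\delta\|/2$, then (4) gives

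$$D_i(x^0+4\sigma\xi,x^0)\ge4\sigma\langle\delta,\xi\rangle-\langle\delta,x-x^0\rangle\ge\sigma\|\delta\|,$$

and therefore $M_{i,\sigma}\le\sigma w_i$. By (5), this holds for all $(i,\sigma)$ except with probability $n|\Sigma|(10/11)^N\le1/2$.

Now take any $x$ in the ball with $\delta\ne0$. The number $\alpha=\langle\delta,x-x^0\rangle/\|\delta\|$ lies in $[0,r]$. The least $\sigma\in\Sigma$ with $\sigma\ge\alpha$ is at most $\sigma_0+2\alpha$. So $\|\delta\|\le w_i(\sigma_0+2\alpha)$, which is (6). The claim follows.

By (2), each probe satisfies

$$\mathbb E D(x^0+4\sigma\xi,x^0)\le\mathbb E\Pi+8\sigma^2d\le9\sigma^2d .$$

Let $\mathbb E'$ denote expectation conditional on $\mathcal G$. Since $\Pi$ and $w$ are nonnegative,

$$\mathbb E'\Pi\le2k\eta^2,\qquad\mathbb E'w\le38\,dN|\Sigma|.\tag{7}$$

The event $\mathcal G$ depends only on the probes, so conditioning on it does not affect the conditional laws of the later draws. Put

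$$Z=\sum_{t=0}^{k-1}\|f'(x^t)\|,\qquad A=\mathbb E'Z/r .$$

Our aim is to show that $A\le11$.

**Step 2: changes of subgradients are paid for by descent.** Put $\delta_i^t=v_i(x^t)-v_i(x^0)$ and $q_i^t=\delta_i^{t+1}-\delta_i^t$, and define

$$U=\frac1n\sum_i\sum_{t=0}^{k-2}\Big(\sigma_0\|q_i^t\|+|\langle q_i^t,y^{t+1}\rangle|\Big).$$

Apply (4) to $(x,y,z)=(x^t,x^{t+1},x^{t+2})$ and average over the move from $x^{t+1}$. By (5), the second and third moves give

$$\mathbb E'\big[D_i(x^{t+2},x^t)\mid\text{history up to }x^{t+1}\big]\ge\frac{\eta\|q_i^t\|}{66\sqrt d}+\frac{|\langle q_i^t,y^{t+1}\rangle|}{6k}.$$

On the other hand, summing (2) gives

$$\sum_{t=0}^{k-2}D(x^{t+2},x^t)\le f(x^0)+f(x^1)-f(x^{k-1})-f(x^k)+2\eta Z+2k\eta^2 .$$

Since $f(x^1)\le f(x^0)+\eta Z+\eta^2/2$, the right side is at most $2\Pi+3\eta Z+3k\eta^2$. Combining these estimates with (7),

$$\mathbb E'U\le66k\,(7+3A)k\eta^2\le C(1+A)r^2.\tag{8}$$

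**Step 3: the weighted variation.** Define

$$S=\frac1n\sum_i\sum_{t=0}^{k-2}\frac{\|q_i^t\|\big(\|\delta_i^t\|+\|\delta_i^{t+1}\|\big)}{w_i}.$$

On $\mathcal G$ we bound $S$ in three ways.

First, (6) gives $\|\delta_i^t\|\le3rw_i$. Since $r=\sqrt d\,\sigma_0$, it follows that $S\le6\sqrt d\,U$.

Second, we have $\|q_i^t\|\le\|\delta_i^t\|+\|\delta_i^{t+1}\|$ and $\frac{\sigma_0}n\sum_i\|\delta_i^t\|\le U$. Hence (6) and (3) give

$$S\le\frac4n\sum_i\sum_{t=0}^{k-1}\frac{\|\delta_i^t\|^2}{w_i}\le4k\,(U+2r^2+4rZ).$$

Third, consider the ridge case. All $\delta_i^s$ and $q_i^t$ are multiples of $a_i$. So (6) gives $\|\delta_i^s\|\le w_i(\sigma_0+2|\langle a_i,y^s\rangle|)$, and

$$\|q_i^t\|\,\|\delta_i^s\|/w_i\le\sigma_0\|q_i^t\|+2|\langle q_i^t,y^s\rangle| .$$

Monotonicity of $\partial h_i$ gives $|\langle q_i^t,y^t\rangle|\le|\langle q_i^t,y^{t+1}\rangle|+\langle q_i^t,x^{t+1}-x^t\rangle$. Taking $s=t,t+1$ and using (3), we get $S\le4U+2k\eta^2+4\eta Z$.

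By (8), in the general case as well as in the ridge case,

$$\mathbb E'S\le C\kappa(1+A)r^2.\tag{9}$$

**Step 4: the estimator.** For vectors $a,a'$,

$$\tfrac12\|a-a'\|^2\le\big\|\,\|a\|a-\|a'\|a'\,\big\|\le(\|a\|+\|a'\|)\,\|a-a'\|.$$

The right inequality follows from the triangle inequality. The left one follows from Cauchy–Schwarz and the identity

$$\big\langle\|a\|a-\|a'\|a',\,a-a'\big\rangle=\tfrac12(\|a\|+\|a'\|)\big(\|a-a'\|^2+(\|a\|-\|a'\|)^2\big).$$

Telescoping the vectors $\|\delta_i^t\|\delta_i^t$ therefore gives

$$\|\delta_i^s-\delta_i^{s^-}\|^2\le2\sum_{t=s^-}^{s-1}\|q_i^t\|\big(\|\delta_i^t\|+\|\delta_i^{t+1}\|\big).\tag{10}$$

Let $e^t=u^t-f'(x^t)$ and $\zeta^s=e^s-e^{s^-}$. Given the history up to $x^s$, the vector $\zeta^s$ has mean zero and second moment at most $wY_s/(b2^{j(s)})$, where

$$Y_s=\frac1n\sum_i\frac{\|f_i'(x^s)-f_i'(x^{s^-})\|^2}{w_i}.$$

In particular, the $\zeta^s$ are orthogonal given the probes. Moreover, $e^t$ is the sum of those $\zeta^s$ with $s\le t<s+2^{j(s)}$, so each $\zeta^s$ occurs in $2^{j(s)}$ errors.

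For each of the $J$ values of $j(s)$, the intervals $[s^-,s)$ are disjoint. Smoothness of $g_i$, the bound $w_i\ge1$ and (10) thus give $\sum_{s=1}^{k-1}Y_s\le J(2r^2+4S)$. Consequently,

$$\mathbb E\Big[\sum_{t<k}\|e^t\|^2\ \Big|\ \text{probes}\Big]\le\frac{Jw}{b}\,\mathbb E\big[2r^2+4S\mid\text{probes}\big].$$

Apply Cauchy–Schwarz, first given the probes and then over the probes. By (7) and (9),

$$\frac1r\,\mathbb E'\sum_{t<k}\|e^t\|\le\frac1r\sqrt{\frac{kJ}{b}\,\mathbb E'w\ \mathbb E'[2r^2+4S]}\le\frac12\sqrt{1+A},\tag{11}$$

provided $C_1$ is large enough.

**Step 5: descent.** The inner product of $f'(x^t)$ with the first move is at most $-\eta(\|f'(x^t)\|-2\|e^t\|)$. The other two moves are centered. Summing (2) over the $k$ moves gives

$$\frac\eta3\,\mathbb E'Z\le\mathbb E'\Pi+\frac{k\eta^2}2+\frac{2\eta}3\,\mathbb E'\sum_{t<k}\|e^t\|.$$

By (7) and (11), $A\le7.5+\sqrt{1+A}$. Hence $A\le11$.

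It follows that $\mathbb E'\|f'(\hat x)\|=A\eta\le\varepsilon/2$. Also $f(\hat x)-f(x^+)\le\Pi+\eta Z+k\eta^2/2$, and this nonnegative bound has $\mathbb E'$-mean at most $13.5\,k\eta^2\le k\varepsilon^2/35$. By Markov's inequality, the epoch stops with probability at least $\frac12(1-\frac12-\frac1{35})\ge\frac15$.

b) By a), every epoch that is executed satisfies

$$\mathbb E\Big[\frac{\Pi}{Lk\eta^2}+5\cdot\mathbf 1_{\text{stop}}\ \Big|\ \text{past}\Big]\ge1.\tag{12}$$

The decreases $\Pi$ sum to at most $\Delta$, and there is at most one stop. Summing (12) bounds the expected number of epochs by $5+\Delta/(Lk\eta^2)=5+484T/k$. The stopping test certifies $\varepsilon$-criticality.

c) Steps 1 and 3 of an epoch use $O(nN|\Sigma|)$ queries. Step 2 uses $bk$ queries for each value of $j(t)$. Since $d\kappa k^2\le n$, an epoch costs $O(n\log^4n)$ queries. Maximality of $k$ gives $n/k\le2\Gamma(n,d)$, and b) completes the proof. □

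## 3. Lower bound for randomized algorithms

An algorithm may now choose indices, query points and its output by any randomized adaptive rule.

**Theorem 2.** *Let $T\ge2$ and $p=\lceil10\ln(10nT)\rceil$, and suppose that $\min\{n,d\}\ge3p^2$. If an algorithm started at $0$ returns an $\varepsilon$-critical point with probability at least $2/3$ on every ridge instance of (1), then its worst-case number of queries is at least*

$$c\Big(n+\frac{\sqrt{n\min\{n,d\}}\ T}{p^4}\Big).$$

The hard objectives are $C^\infty$, so the bound is one for finding a point with a small gradient.

Forcing an algorithm through successive stages follows Carmon et al. (2020). Independent copies are used by Fang et al. (2018) and Zhou & Gu (2019). Hiding a direction in the mean of many weakly informative components is the idea of Peng et al. (2026). In those constructions the dimension grows at least linearly with the number of stages. The recursion below fits $K$ stages into $O(p\log K)$ variables.

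### 3.1. Construction

Fix four $C^\infty$ functions with bounded first and second derivatives:

- $\phi(t)=t$ on $[-2,2]$, $|\phi'|\le1$, and $\phi$ is supported in $(-5,5)$;
- $\psi$ is convex, $\psi'(t)=t$ on $[-2,2]$, and $|\psi'|\le3$;
- $\chi$ is nonincreasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$;
- $\omega$ is nonincreasing, is constant near $0$, satisfies $\omega'\le-2$ on $[1,2]$ and vanishes on $[3,\infty)$.

Let $\nu\ge1$ and $K=2^H\le T$ be integers, so that $H\le p$. For each *stage* $s=0,\dots,K-1$, draw independent *entries* $X_{s,j,i}\sim\mathcal N(0,1/p)$, with $j\le p$ and $i\le\nu$. For $z\in\mathbb R^p$, put

$$a_{s,j}=\frac1{\sqrt\nu}\sum_{i}X_{s,j,i},\qquad\theta(z)=\sum_{s,j}a_{s,j}\,\phi(z_j-10s).$$

We shall also draw independent *keys* $\varkappa\sim\mathcal N(0,I_p/p)$. A draw is *regular* if all $|X_{s,j,i}|$ and $|a_{s,j}|$ are at most $1$ and all keys have norm at most $2$. The functions below are defined for every draw. The estimates on them refer to regular draws.

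A *track* is a pair of smooth functions $(F,E)$ of $z$ and possibly further variables, with $0\le E\le1$, such that

$$\|\nabla(F-\theta-\beta E)\|\ge\tfrac1{10}\quad\text{on }\{E<1\},\quad\text{for every }\beta\ge0.\tag{13}$$

Any pair $(F,1)$ is a track. Each stage also gives a track,

$$B_s(z)=\sum_j\psi(z_j-10s),\qquad E_s(z)=\chi\big(10\|z-10s\mathbf 1-a_s\|\big).$$

To see this, suppose first that $|z_j-10s|>2$ for some $j$. Then $E_s$ vanishes near $z$, and $|\partial_j(B_s-\theta)|\ge2-1$. Otherwise $\nabla(B_s-\theta)=z-10s\mathbf 1-a_s$. This vector has norm greater than $1/10$ where $E_s<1$, and $-\beta\nabla E_s$ is a nonnegative multiple of it.

Let $(F_1,E_1)$ and $(F_2,E_2)$ be tracks in the same variables, and let $M$ be a constant with $F_2-M\le F_1$. Take a radius $R$, a new variable $y\in\mathbb R^p$ and a new key $\varkappa$. Put $\bar y=15R\varkappa$ and

$$V(y)=\sqrt{R^2+\|y\|^2},\qquad P(y)=V(y)-V(y-\bar y)+\|\bar y\|\in[0,60R],$$

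$$\gamma(y)=\chi(\|y-\bar y\|/R),\qquad\omega_R(y)=R\,\omega(\|y-\bar y\|/R).$$

The *join* of the two tracks is

$$F=V-\omega_R+(1-\gamma)(F_1-PE_1)+\gamma\,(F_2-M-P),\qquad E=\gamma E_2.\tag{14}$$

Informally, reaching the end of the first track reveals the key, and the second track is visible only near $\bar y$.

**Lemma 1.** *The join of two tracks is a track.*

*Proof.* Fix $\beta\ge0$ and a point where $E<1$.

If $\|y-\bar y\|<R$, then $E=E_2$. The gradient in the old variables is $\nabla(F_2-\theta-\beta E_2)$, and (13) for the second track applies.

If $\|y-\bar y\|>2R$, the gradient in the old variables is $\nabla(F_1-\theta-P(y)E_1)$. Where $E_1<1$, (13) for the first track applies. Where $E_1=1$, the dependence on $y$ is through $V(y-\bar y)-\omega_R(y)$. Its radial derivative about $\bar y$ is at least $2/\sqrt5$.

In the remaining shell, let $\partial$ be the derivative in the direction $(y-\bar y)/\|y-\bar y\|$, and put $\alpha=(1-\gamma)E_1+\gamma\in[0,1]$. Then

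$$\partial(F-\theta-\beta E)=(\partial V-\alpha\,\partial P)-\partial\omega_R+\partial\gamma\cdot\big(F_2-M-F_1-(1-E_1)P-\beta E_2\big).$$

The first term is a convex combination of derivatives of $1$-Lipschitz functions, so it is at least $-1$. The term $-\partial\omega_R$ is at least $2$. The last term is a product of two nonpositive numbers. The sum is at least $1$. □

We build a track for each dyadic block of stages. Level $0$ consists of the tracks $(B_s,E_s)$. At level $l=1,\dots,H$, we use the radius $R_l=p2^l$ and perform two joins for each block:

1. Join the tracks of its first and second halves, with new variable $y_{2l-1}$.
2. Join the result with $(B,1)$, with new variable $y_{2l}$.

Here $B$ is the *reference function* of that result. The reference function of a track is $B_s(z)$, for its first stage $s$, plus the terms $V(y_q)$ of all its $y$-variables. The track $(B,1)$ has reference function $B$. All blocks of one level share their variables, but every join has its own key.

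**Lemma 2.** *The constants $M$ can be chosen independently of the draw so that the final track $(F,E)$, on $\mathbb R^{p(2H+1)}$, satisfies*

$$(F-\theta)(0)-\inf(F-\theta)\le Cp^2K,\qquad\|\nabla^2F\|\le Cp .$$

*Proof.* We maintain $-\mu\le F-B\le0$ with a deterministic $\mu$. For single stages and for the tracks $(B,1)$, take $\mu=0$.

In a join at level $l$, the two reference functions differ by at most $3\cdot10\cdot2^{l-1}p=15R_l$. So $M=\mu_1+15R_l$ ensures $F_2-M\le F_1$. Formula (14) then preserves the invariant with $\mu=\mu_1+\mu_2+CR_l$. By induction, $\mu\le ClR_l$ at level $l$, and also $|F_2-M-F_1|\le ClR_l$. The final reference function is minimized at $0$, and $|\theta|\le5p$. This proves the first bound.

Write $F=(1-\gamma)F_1+\gamma(F_2-M)+F_0$, where $F_0=V-\omega_R-P\,((1-\gamma)E_1+\gamma)$. For $j=1,2$:

- the $j$-th derivatives of $V$, $P$ and $\omega_R$ are at most $CR_l^{1-j}$;
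- those of $\gamma$ are at most $CR_l^{-j}$;
- those of $E_1$ are at most $C2^{-jl}$.

The last bound holds because the second join of each level makes $E$ equal to a single function $\gamma$. Thus $E_1$ is a product of at most two cutoffs from levels $l-1$ and $l$.

It follows that $\|\nabla F_0\|\le Cp$ and $\|\nabla^2F_0\|\le Cp2^{-l}$. A join increases the larger of the two gradient bounds by at most $C(l+p)$, so gradients at level $l\ge1$ are at most $Cpl^2$. It increases the larger of the two Hessian bounds by at most

$$C\big(pl^2/R_l+l/R_l+p2^{-l}\big)\le Cpl^22^{-l}.$$

Summing over $l$ proves the second bound. □

Order the stages and keys as follows: in each join, those of the first track come first, then the new key, then those of the second track. The *target* of stage $s$ is the set $\{\|z-10s\mathbf 1-a_s\|\le1/5\}$. The target of a key is the set $\{\|y/(15R)-\varkappa\|\le1/5\}$, in the variable and radius of its join.

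**Lemma 3.** *For each stage $s$ there is a function $F^{[s]}$, determined by the entries and keys that precede $s$, with the following property. Near any point outside the target of $s$ and the targets of all later keys, $F=F^{[s]}$ and $E=0$.*

*Proof.* For a single stage take $F^{[s]}=B_s$. We then argue by induction over joins. If $s$ belongs to the first track, then $\gamma$, $\omega_R$ and $E_1$ vanish near the point. So $E=0$ and $F=V+F_1^{[s]}$ there. If $s$ belongs to the second track, then $E=\gamma E_2=0$. In this case we replace $F_2$ by $F_2^{[s]}$ in (14), and all other terms depend only on what precedes $s$. □

### 3.2. Proof of Theorem 2

**The instance.** Put

$$m=\Big\lfloor\frac{\min\{n,d\}}{3p^2}\Big\rfloor,\qquad\nu=\Big\lfloor\frac n{mp}\Big\rfloor,\qquad\Lambda=\sqrt\nu\,\sup|\phi''| .$$

Take $m$ independent copies of the construction on disjoint sets of variables. They fit in $\mathbb R^d$. Let every $g_i$ be the sum over the copies of $F+\frac\Lambda2\|z\|^2$. To each copy and each pair $(j,i)$ with $j\le p$ and $i\le\nu$, assign one component, whose subtracted function is

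$$\frac n\nu\Big[\frac\Lambda2z_j^2+\sqrt\nu\sum_sX_{s,j,i}\,\phi(z_j-10s)\Big].\tag{15}$$

The remaining subtracted functions are zero.

For a regular draw, (15) is a convex ridge function, and $f$ is the sum over the copies of $F-\theta$. By Lemma 2, the instance has parameters $L_0=Cp\sqrt\nu$ and $\Delta_0=Cmp^2K$. The bumps in (15) have disjoint supports, so an evaluation of (15) *reads* at most one entry.

**A simulated run.** Fix the random seed of an algorithm that makes at most $mp\nu K/8$ queries. Call a stage *finished* once at least $p\nu/4$ of its entries have been read. The *current* stage of a copy is its first unfinished stage.

In the simulated run, we disclose all entries and keys that precede the current stage $s$, and we answer queries with $F^{[s]}$ in place of $F$. If a copy has no current stage, we disclose it entirely and use $F$. Each disclosure is determined by the preceding history. Hence the undisclosed entries and keys keep their independent Gaussian laws, conditionally on that history.

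For a current stage $s$, at least $p/2$ coordinates of $a_s$ have at least half of their entries unread. These coordinates are conditionally independent, with variance at least $1/(2p)$. The same holds for the coordinates of every later key. For such a Gaussian vector $G$ and any fixed $\bar z$,

$$\mathbb P\big(\|G-\bar z\|\le\tfrac15\big)\le e^{3p/25}\,\mathbb E\,e^{-3p\|G-\bar z\|^2}\le e^{3p/25}\,2^{-p/2}\le e^{-p/5}.$$

There are at most $nK+1$ query and output points. For each of them, at most $2mK$ targets belong to current stages or later keys. A union bound with Gaussian tail bounds shows that the draw is irregular with probability at most $6nKe^{-p/2}$. So, with probability at least

$$1-10n^2K^2e^{-p/5}\ge9/10,$$

the draw is regular and none of these targets is hit.

On this event, Lemma 3 shows that the simulated and true runs coincide. Finishing all stages of one copy takes at least $p\nu K/4$ queries, so at least $m/2$ copies still have a current stage at the end. In those copies $E=0$ at the output $\hat x$. By (13),

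$$\|\nabla f(\hat x)\|\ge\tfrac1{10}\sqrt{m/2}>\varepsilon_0:=\sqrt m/15 .$$

Averaging over the seed gives a regular instance on which the algorithm fails with probability at least $9/10$.

**Scaling.** Rescale the argument and the values so that $(L_0,\varepsilon_0)$ becomes $(L,\varepsilon)$. The initial gap is then at most $\Delta$ provided $L_0\Delta_0/\varepsilon_0^2\le T$. We have $L_0\Delta_0/\varepsilon_0^2\le C_2p^3\sqrt\nu\,K$ for an absolute constant $C_2\ge1$.

If $T\ge C_2p^3\sqrt\nu$, take for $K$ the largest power of two not exceeding $T/(C_2p^3\sqrt\nu)$. Since $mp\nu\ge n/2$ and $\nu\le6np/\min\{n,d\}$, the number of queries must exceed

$$\frac{mp\nu K}8\ge\frac{nT}{32C_2p^3\sqrt\nu}\ge\frac{c\sqrt{n\min\{n,d\}}\ T}{p^4}.$$

If $T<C_2p^3\sqrt\nu$, the middle expression is less than $n$. It therefore remains only to prove a bound $\Omega(n)$.

For this we use a standard example. Let $g_i=\frac L2\|x\|^2$. Let all $h_i$ vanish except one, chosen uniformly, which equals $\pm2\varepsilon nx_1$ with a uniform sign. The gap is $2\varepsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\varepsilon$-critical points. With at most $n/10$ queries, the success probability is at most $\frac1{10}+\frac12<\frac23$. □

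The instance above hides information in $g$. If the $h_i$ may be arbitrary convex functions, we can add the convex function $\frac L2\|x\|^2-g$ to every $g_i$ and $h_i$. For that class, the lower bound therefore holds even when $g=\frac L2\|x\|^2$ is known and the convex subproblems of DCA are free.

## 4. Application to group variable selection with nonsmooth losses

Let the variables be partitioned into groups $x_{(j)}$ of size at most $Q$, and let $\|x\|_{2,0}$ count the nonzero groups. Le Thi et al. (2017) studied

$$\min_x\ f(x)+\lambda\|x\|_{2,0}\tag{16}$$

with smooth losses and an approximated penalty. We allow any $f\ge0$ of the form (1) and keep the exact penalty.

Let $\mathcal H(x)$ be obtained from $x-f'(x)/(2L)$ by setting to zero every group of norm at most $\sqrt{\lambda/L}$. This is the group version of the hard thresholding step (Blumensath & Davies, 2008). It minimizes $\langle f'(x),\cdot-x\rangle+L\|\cdot-x\|^2+\lambda\|\cdot\|_{2,0}$, and we seek an approximate fixed point of it. Let $\Delta>0$ satisfy $\Delta\ge f(0)$, and put $d_\lambda=\min\{d,\,Q\lceil\Delta/\lambda\rceil\}$.

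**Algorithm 2** Stochastic DCA with probing for solving the problem (16)

**Initialization:** $x=0$.

**Repeat**

1. Let $I$ be the set of nonzero groups of $x$. Starting from $x$, run Algorithm 1 on the variables of these groups, padded with dummy variables to dimension $d_\lambda$. Let $\hat x$ be the output, with the dummy variables dropped and all other groups equal to zero.
2. Set $x=\mathcal H(\hat x)$.

**Until** the set of nonzero groups of $x$ equals $I$. Return $\hat x$.

**Corollary 1.** *Suppose that $n\ge8d_\lambda$ and $\varepsilon^2\le L\lambda/(6\sqrt n)$. Then Algorithm 2 is well defined and almost surely returns a point with $2L\|\mathcal H(\hat x)-\hat x\|\le\varepsilon$. Its expected number of queries is*

$$O\Big(\big(n(1+\Delta/\lambda)+\Gamma(n,d_\lambda)\,T\big)\log^4n\Big).$$

*Proof.* We use (2) to bound, group by group, the change of $\Phi=f+\lambda|I|$ when $\hat x$ is replaced by $\mathcal H(\hat x)$ and $I$ is updated. For a group $j$, write $q=f'(\hat x)_{(j)}$ and $u=\hat x_{(j)}-q/(2L)$.

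- A group that stays in $I$ contributes $-3\|q\|^2/(8L)\le0$. A group that stays outside contributes $0$.
- An entering group has $\|q\|^2>4L\lambda$. It contributes $\lambda-3\|q\|^2/(8L)\le-\lambda/2$.
- A leaving group has $L\|u\|^2\le\lambda$. It contributes
$$\tfrac L2\|u\|^2-\tfrac12\langle q,u\rangle-\tfrac3{8L}\|q\|^2-\lambda\le\tfrac{2L}3\|u\|^2-\lambda\le-\lambda/3 .$$

The second stopping condition of Algorithm 1 and $k\le\sqrt n$ give $f(\hat x)\le f(x^+)+\lambda/6$. Follow $\Phi$ along the points $x^0$ and $x^+$ of successive epochs. It falls by $\Pi$ in every epoch, and by at least $\lambda/6$ at every change of $I$.

Since $\Phi$ starts at most at $\Delta$ and is nonnegative, we always have $|I|\le\Delta/\lambda$, so the padding is possible. For the same reason there are at most $6\Delta/\lambda$ changes of $I$, and the decreases $\Pi$ sum to at most $\Delta$. Summing (12) over all calls bounds the expected number of epochs by $5(1+6\Delta/\lambda)+484T/k$. The query bound follows as in Theorem 1.

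At termination, $2L\|\mathcal H(\hat x)-\hat x\|$ is the norm of $f'(\hat x)$ on the groups in $I$, which is at most $\varepsilon$. □

As an example, let $\ell_i(W)$ be the logistic loss, without intercept, of the $i$-th sample in a problem with $Q$ classes. Take the rows of $W$ as groups. To limit the influence of outliers, truncate the loss at a level $\ell_0>0$:

$$f_i=\min\{\ell_i,\ell_0\}=\ell_i-(\ell_i-\ell_0)_+ .$$

This has the form (1), and we can take $\Delta=\ln Q$. The coefficient of $T$ in Corollary 1 is then $\tilde O\big((Q\lceil\ln Q/\lambda\rceil)^{3/4}\sqrt n\big)$. It does not depend on the number of features.

## 5. Conclusions

We have shown that a stochastic DCA can attain square-root dependence on the number of components, even when the subtracted convex functions are arbitrary. Sampling begins to help, in the worst case, when the number of components exceeds the dimension. For ridge components, the optimal complexity is $\tilde\Theta\big(n+\sqrt{n\min\{n,d\}}\,L\Delta/\varepsilon^2\big)$ whenever $\min\{n,d\}$ exceeds a squared logarithm.

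For arbitrary convex components we have not determined the exact power of $d$: our lower and upper bounds multiply $\sqrt n$ by $d^{1/2}$ and $d^{3/4}$. The results concern query complexity. Constants and logarithms were not optimized, and the algorithms have not been tested numerically.

## References

Aravkin, A. and Davis, D. A SMART stochastic algorithm for nonconvex optimization with applications to robust machine learning. arXiv:1610.01101, 2016.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. In *ICML*, 2023.

Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*, 2021.

Blumensath, T. and Davies, M. E. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

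Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Chayti, E. M. and Jaggi, M. Stochastic difference-of-convex optimization with momentum. arXiv:2510.17503, 2025.

Duchi, J. C., Bartlett, P. L., and Wainwright, M. J. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2):674–701, 2012.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

Hu, Q., Qi, Q., Lu, Z., and Yang, T. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577, 2024.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying sums of norms. In *FOCS*, 2023.

Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for the large-sum of non-convex functions problem and its application to group variable selection in classification. In *ICML*, pp. 3394–3403, 2017.

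Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for minimizing a large sum of DC functions with application to multi-class logistic regression. *Neural Networks*, 132:220–231, 2020.

Le Thi, H. A., Luu, H. P. H., Le, H. M., and Pham Dinh, T. Stochastic DCA with variance reduction and applications in machine learning. *Journal of Machine Learning Research*, 23(206):1–44, 2022.

Nguyen, A. D., Yurtsever, A., Sra, S., and Toh, K.-C. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Pham Dinh, T. and Le Thi, H. A. Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355, 1997.

Xu, Y., Qi, Q., Lin, Q., Jin, R., and Yang, T. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. In *ICML*, pp. 6942–6951, 2019.

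Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, pp. 7574–7583, 2019.

Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.
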